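# ONE CONVEX PENALTY IN PLACE OF COUNTABLY MANY IN THE ESTIMATION OF GAUSSIAN LOCATION

Claude

*Autonomous unpublished manuscript*

Tsirel'son [1] showed that the MLE of a Gaussian mean ranging over a convex set of small mean width has few active degrees of freedom. It falls on a face of low dimension, and it moves little when the noise is partly resampled. This paper takes up the inverse question: which patterns of "frozen" degrees of freedom can one convex problem produce? We prove that such patterns can be superposed. Given countably many convex penalties on $\mathbf R^n$, convex constraints included, there is a single convex penalty that does as well as the best of them at every mean and every noise level. Performance is measured by risk plus degrees of freedom, up to an absolute factor and an additive term for the length of a code naming the best penalty. No constant in this result depends on $n$.

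As a consequence, convex methods reach nonconvex, curved models. There are norms that recover any given sparse low-rank matrix, or any given tensor of low multilinear rank, exactly and with high probability, from a number of Gaussian measurements within a logarithmic factor of the number of free parameters. No incoherence or conditioning is assumed. A convex function does the same for a compact manifold, with an additional logarithmic dependence on its volume and reach. These are existence theorems in finite dimension, and we give no efficient way to evaluate the penalty.

Oracle inequalities of this shape are classical for procedures that select or mix estimators using the data [2], [3], [4]. Those procedures are not in general the solution of a least squares problem with a fixed convex penalty. Particular convex penalties are known to adapt, for example to unknown sparsity [5], and atomic norms [6] give a general recipe whose success must be checked model by model. Simply combining norms can fail [7]. The search for a best convex penalty is studied in [8], and limits on what one can achieve in [9]. Work on particular models is discussed with the examples.

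Let $\gamma$ be the standard Gaussian measure in $\mathbf R^n$, let $\zeta$ have distribution $\gamma$, and let $\xi=\theta+\sigma\zeta$ be the observation. A *penalty* is a lower semicontinuous convex function $g:\mathbf R^n\to(-\infty,+\infty]$ that is not identically $+\infty$. Put

$$P_g(y)=\arg\min_x\left(\tfrac12\|y-x\|^2+g(x)\right).$$

The penalized MLE is $\hat\theta_g(\xi)=P_{\sigma g}(\xi)$. If $g$ is the indicator of a closed convex set $V$ (zero on $V$ and $+\infty$ elsewhere), this is the MLE of [1]. The normalized error

$$u_g(z)=\sigma^{-1}\left(P_{\sigma g}(\theta+\sigma z)-\theta\right)$$

is characterized by

$$z-u_g(z)\in\partial g(\theta+\sigma u_g(z)).\tag{1}$$

It is a Lipschitz function of $z$, with a symmetric Jacobian matrix $J$ satisfying $0\le J\le I$. We use four functions of $(\theta,\sigma)$:

$$R_g=\mathbf E\|u_g(\zeta)\|^2,\qquad K_g=\mathbf E\langle\zeta,u_g(\zeta)\rangle=\mathbf E\operatorname{tr}J,\qquad S_g=\mathbf E\operatorname{tr}J^2,\qquad Q_g=R_g+2K_g.$$

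Thus $\sigma^2R_g$ is the risk and $K_g$ is the number of degrees of freedom. For the indicator of a polyhedron, $K_g$ is the mean dimension of the face on which the MLE falls. The quantity $S_g\le K_g$ measures stability: for observations $\xi_1,\xi_2$ that are $\rho$-correlated in the sense of [1], expansion in Hermite polynomials gives

$$\mathbf E\|\hat\theta_g(\xi_1)-\hat\theta_g(\xi_2)\|^2\le2(1-\rho)\sigma^2S_g.\tag{2}$$

In Theorems 1–3, $g_1,g_2,\dots$ is an arbitrary finite or countable family of penalties on $\mathbf R^n$, and $L_1,L_2,\dots$ are real numbers with $\sum_ie^{-L_i}\le1$.

**Theorem 1.** *There is a penalty $f$ such that, for all $\theta\in\mathbf R^n$, all $\sigma>0$ and all $i$,*

(a) $\quad R_f(\theta,\sigma)\le2Q_{g_i}(\theta,\sigma)+4L_i$;

(b) $\quad Q_{2f}(\theta,\sigma)\le9Q_{g_i}(\theta,\sigma)+16L_i$.

If each competitor is used at one prescribed noise level, its degrees of freedom need not be paid for.

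**Theorem 2.** *For any positive numbers $\sigma_1,\sigma_2,\dots$ there is a penalty $f$ such that, for all $\theta\in\mathbf R^n$ and all $i$,*

$$R_f(\theta,\sigma_i)\le8R_{g_i}(\theta,\sigma_i)+4L_i.$$

The limit of small noise is governed by

$$D_g(\theta)=\mathbf E\operatorname{dist}^2(\zeta,\partial g(\theta)),$$

which is $+\infty$ if $\partial g(\theta)$ is empty. It has two known meanings. First, $D_g(\theta)=\sup_\sigma R_g(\theta,\sigma)$; see [10] and Lemma 1(d) below.

Second, it bounds the number of measurements needed for exact recovery [6]. Let $\Gamma$ be an $m\times n$ matrix of independent standard Gaussian variables, and suppose that $t>0$ and $\sqrt{m-1}>\sqrt{D_g(\theta)}+t$. Then

$$\mathbf P\{\theta\text{ is the only minimizer of }g\text{ on }\{x:\Gamma x=\Gamma\theta\}\}\ge1-e^{-t^2/2}.\tag{3}$$

Indeed, the unit vectors $e=(x-\theta)/\|x-\theta\|$ with $g(x)\le g(\theta)$ satisfy $\langle z,e\rangle\le\operatorname{dist}(z,\partial g(\theta))$ for every $z$. By Gordon's theorem [11], with the probability stated, $\inf_e\|\Gamma e\|\ge\sqrt{m-1}-\mathbf E\sup_e\langle\zeta,e\rangle-t>0$.

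**Theorem 3.** *There is a penalty $f$ such that, for all $\theta\in\mathbf R^n$ and all $i$,*

$$D_f(\theta)\le8D_{g_i}(\theta)+4L_i.$$

The next theorem treats curved sets. A function may have a crease along a set and still be a poor penalty, because its slope there is large. Only the entropy of the slopes needs to be paid for.

**Theorem 4.** *Let $\Theta\subset\mathbf R^n$ be nonempty and let $g$ be a real function on $\Theta$. Suppose that each $x\in\Theta$ has a vector $b(x)$ and a subspace $T_x$ of dimension at most $k$ such that*

$$g(y)-g(x)-\langle b(x),y-x\rangle\ge\operatorname{dist}(y-x,T_x)\qquad\text{for all }y\in\Theta.\tag{4}$$

*Suppose also that $b(\Theta)$ is covered by $M$ balls of radius $n^{-1/2}$. Then there is a penalty $f$ with*

$$D_f(\theta)\le16k+32+4\log M\qquad\text{for all }\theta\in\Theta.$$

REMARK 1. Suppose that $\Theta$ spans $\mathbf R^n$ and is closed under multiplication by real numbers. If some penalty has $D_f\le D$ on $\Theta$, then some *norm* $h$ has $D_h\le(\sqrt D+1)^2$ on $\Theta$. This is proved after Theorem 4.

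REMARK 2. Convex penalties cannot match arbitrary estimators, and the term $L_i$ in Theorem 3 cannot be improved in order. Let $\Theta$ consist of the $2^n$ points $(\pm2,\pm4,\dots,\pm2^n)$. Estimating each sign separately gives the risk $\sum_j4^{j+1}\mathbf P\{\zeta_1>2^j/\sigma\}\le C\sigma^2$ for all $\sigma$. Here and below $C$ is an absolute constant. Yet every penalty has $\max_\Theta D_f\ge n/2$.

To see this we may assume that all the subdifferentials on $\Theta$ are nonempty. If two points differ only in coordinate $j$, monotonicity of $\partial f$ shows that a hyperplane $z_j=t$ separates their subdifferentials. The mean squared distances from $\zeta$ to the two halfspaces add up to $1+t^2$. Summing over $j$ and averaging over $\Theta$ gives the claim. By comparison, the indicator of a point has $D=0$ at that point, and we may take $L_i=n\log2$.

EXAMPLE 1. Let $V_1,V_2,\dots$ be convex compact sets, placed arbitrarily, with indicators $g_i$. Put $w_i=\mathbf E\sup_{x\in V_i}\langle\zeta,x\rangle$, which is $(2\pi)^{-1/2}h_1(V_i)$ in the notation of [1]. For $\theta\in V_i$, (1) gives $\|u_{g_i}(z)\|^2\le\langle z,u_{g_i}(z)\rangle$, so $Q_{g_i}\le3K_{g_i}\le3w_i/\sigma$. Theorem 1 yields

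$$Q_{2f}(\theta,\sigma)\le27w_i/\sigma+16L_i,\qquad\theta\in V_i,\quad\sigma>0.$$

Together with (2), this extends the bounds of [1] on degrees of freedom and stability, taken in the mean, from a convex set to a union of convex sets. The distances between the sets do not enter.

EXAMPLE 2. Let $1\le r\le s\le N$. Let $\Theta$ consist of the $N\times N$ matrices of rank at most $r$ with at most $s$ nonzero rows and $s$ nonzero columns. For each $s\times s$ block, let $g$ be $2\sqrt s$ times the nuclear norm $\|\cdot\|_*$ on matrices supported by the block, and $+\infty$ on the others.

Suppose that $\theta$ is supported by the block and has compact singular value decomposition $U\Sigma V^T$. Then $\partial g(\theta)$ contains every matrix $2\sqrt s\,UV^T+W+W'$, where $W'$ vanishes on the block, and $W$ is supported by it with $U^TW=0$, $WV=0$ and $\|W\|_{\rm op}\le2\sqrt s$. The orthogonal complement of all these $W,W'$ has dimension at most $2rs$, so it contributes at most $2rs+4rs$ to $D_g(\theta)$. The component of $\zeta$ in the span of the $W$'s has an operator norm of mean at most $2\sqrt s$ and variance at most 1. Truncating its singular values therefore contributes at most $s$. Hence $D_g(\theta)\le7rs$, and Theorem 3 gives

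$$D_f\le56rs+8s\log(eN/s)\quad\text{on }\Theta.$$

By Remark 1 a norm achieves the same order. Combinations of the $\ell_1$ and nuclear norms can require as many measurements, in order, as the better of the two alone [7]. The atomic norm of [12] reaches the order $s\log N$ at rank-one matrices whose nonzero entries fill a block and have equal magnitude. The bound above holds at every point of $\Theta$.

EXAMPLE 3. Let $d,N\ge2$ and $1\le r\le N$. Let $\Theta$ consist of the tensors in $(\mathbf R^N)^{\otimes d}$ all $d$ of whose unfoldings, which are $N\times N^{d-1}$ matrices, have rank at most $r$. Lemma 6 below verifies the hypotheses of Theorem 4. With Remark 1, we obtain a norm $h$ such that

$$D_h\le C(r^d+dNr)\,d\log N\quad\text{on }\Theta.$$

The sum of the nuclear norms of the unfoldings needs the order $rN^{d-1}$ of measurements, while a nonconvex program needs only the order $r^d+Nr$ for fixed $d$ [13]. The improved convex program of [13] uses the order $r^{\lfloor d/2\rfloor}N^{\lceil d/2\rceil}$. For $d=3$, the tensor nuclear norm gives risk bounds of order $r^2N$ [14].

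EXAMPLE 4. Let $\Theta$ be a smooth compact $k$-dimensional submanifold of $\mathbf R^n$, without boundary and with reach $\tau$. Its tangent spaces satisfy Federer's inequality $\operatorname{dist}(y-x,T_x)\le\|y-x\|^2/2\tau$ [15, Theorem 4.18]. This is (4) with $g(x)=\|x\|^2/2\tau$ and $b(x)=x/\tau$. By [16, Lemma 5.3], a ball of radius $\tau/(2\sqrt n)$ centred on $\Theta$ meets it in $k$-volume at least $(\tau/2n)^k$. So we may take $M\le(2n/\tau)^k\operatorname{vol}_k\Theta$, and

$$D_f\le16k+32+4k\log(2n)+4\log(\tau^{-k}\operatorname{vol}_k\Theta)\quad\text{on }\Theta.$$

Bounds of this type are known for stable embedding of a manifold by random measurements [17], where recovery requires a search over the manifold. By (3), minimization of one convex function recovers any given point.

The proofs have three parts. Lemmas 1 and 2 concern the maps $P_g$ alone; they reduce the problem to finding, near the competitor's estimate, a subgradient of $f$ close to the noise. Lemmas 3 and 4 are the main step. We mix the distributions of the competing estimates, transport the mixture optimally to $\gamma$, and take the transport potential as $f$. This gives the required bound on average. Lemma 5 chooses the mixing weights so that the bound holds in each case separately.

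The use of an interpolated transport map in Lemma 4 comes from McCann [18] and from the transport proofs of Gaussian inequalities [19], [20]. Lemma 5 uses the Gale–Nikaido argument from equilibrium theory.

We write $g_m\to g$ if $P_{tg_m}\to P_{tg}$ pointwise for every $t>0$. Call a penalty *regular* if it is finite and $C^\infty$, with Hessian bounded above and below by positive multiples of $I$. We use Moreau's theorem [21]: the maps $P_g$ are exactly the 1-Lipschitz gradients of convex functions.

**Lemma 1.** (a) *If every point of the graph of $\partial g$ is a limit of points of the graphs of $\partial g_m$, then $g_m\to g$. This holds in particular if $P_{tg_m}\to P_{tg}$ for one $t$. If $g_m\to g$, then $R_{g_m}\to R_g$ and $K_{g_m}\to K_g$. The functions $R_g,K_g$ are continuous in $(\theta,\sigma)$.*

(b) *If $R_{g_m}(\theta,\sigma)$ is bounded for one pair $(\theta,\sigma)$, then a subsequence of $g_m$ converges to a penalty.*

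(c) *Every penalty is a limit of regular penalties.*

(d) *As $\sigma$ decreases to zero, $R_g(\theta,\sigma)$ increases to $D_g(\theta)$.*

PROOF. (a) Write $y=x+tp$ with $p\in\partial g(x)$, so that $x=P_{tg}(y)$. Suppose $p_m\in\partial g_m(x_m)$ and $(x_m,p_m)\to(x,p)$. Then $P_{tg_m}(x_m+tp_m)=x_m$, and the Lipschitz property gives $P_{tg_m}(y)\to x$. If convergence is known for one $t$, suitable points are $x_m=P_{tg_m}(x+tp)$ and $p_m=p+(x-x_m)/t$. The identity $P_{t'g}(x+t'p)=x$ likewise shows that $P_{tg}(y)$ is jointly continuous in $(t,y)$. The assertions about $R$ and $K$ follow by dominated convergence, since $\|u(z)\|\le\|u(0)\|+\|z\|$.

(b) The maps $P_{\sigma g_m}$ are 1-Lipschitz and bounded at $\theta$. A subsequence converges locally uniformly, and its limit is a 1-Lipschitz gradient of a convex function. Apply Moreau's theorem and (a).

(c) Let $F$ be a smooth gradient map whose Jacobian lies between $0$ and $I$. For $0<\varepsilon<1/2$ put

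$$F_\varepsilon(y)=(1-2\varepsilon)F(y)+\varepsilon y.\tag{5}$$

Its Jacobian lies between $\varepsilon I$ and $(1-\varepsilon)I$. So, for any $\sigma$, the equation $\sigma\nabla\tilde g(x)=F_\varepsilon^{-1}(x)-x$ defines a regular penalty $\tilde g$ with $P_{\sigma\tilde g}=F_\varepsilon$. Now take $\sigma=1$ and $F(y)=\mathbf EP_g(y+\varepsilon\zeta)$, and let $\varepsilon\to0$.

(d) By (1), $-u_g(z)$ is the Yosida approximation, with parameter $\sigma$, of the maximal monotone operator $\partial g-z$ at $\theta$. As $\sigma\downarrow0$ its norm increases to $\operatorname{dist}(z,\partial g(\theta))$, finite or infinite [22, Proposition 2.6]. Apply monotone convergence.

**Lemma 2.** *Let $f$ be a penalty, and suppose that the vectors $z,u,v$ satisfy $z-v\in\partial f(\theta+\sigma u)$. Then*

$$\|u_f(z)\|^2\le\|u\|^2+\|v\|^2,\tag{6}$$

$$\|u_{2f}(z)\|^2+2\langle z,u_{2f}(z)\rangle\le\|u\|^2+2\langle z,u\rangle+4\|v\|^2.\tag{7}$$

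PROOF. Let $\lambda>0$ and $w=u_{\lambda f}(z)$. By (1) and monotonicity of $\partial f$,

$$\langle w-u,\;z-w-\lambda(z-v)\rangle\ge0.$$

Hence

$$\|w\|^2+(\lambda-1)\langle z,w-u\rangle\le\langle u+\lambda v,w\rangle-\lambda\langle u,v\rangle\le\tfrac12\left(\|w\|^2+\|u\|^2+\lambda^2\|v\|^2\right).$$

Take $\lambda=1$ and $\lambda=2$.

**Lemma 3.** *Let $H,A$ be positive definite matrices of order $n$, and let $J=(I+A)^{-1}$. Then*

$$\log\det\frac{I+H^{-1}A}{2}\ge\frac12\left(n-\operatorname{tr}J-\operatorname{tr}HJ\right)-\operatorname{tr}J^2.$$

PROOF. The function $\log\det(H+A)-\log\det H$ is convex in $H$. Indeed, its second derivative in a symmetric direction $E$ is $\operatorname{tr}XEXE-\operatorname{tr}YEYE$, where $X=H^{-1}\ge Y=(H+A)^{-1}$, and

$$\operatorname{tr}XEXE\ge\operatorname{tr}YEXE\ge\operatorname{tr}YEYE.$$

Choose a basis in which $A$ is diagonal. The difference of the two sides of the required inequality is convex in $H$, and it is unchanged when $H$ is conjugated by a diagonal matrix of signs. Averaging over the signs reduces the problem to diagonal $H$, and hence to $n=1$.

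With $s=HJ$, we must show that

$$\log\frac{s+1-J}{2s}+\frac s2\ge\frac{1-J}2-J^2,\qquad s>0,\quad0<J<1.$$

If $J>0.9$, the left side exceeds $-\log2$ and the right side is below $-0.76$. If $J\le0.9$, the inequality between arithmetic and geometric means bounds the left side from below by

$$\tfrac12\log(1-J)+\tfrac12(s-\log s)\ge\tfrac12\log(1-J)+\tfrac12.$$

It remains to use $-\log(1-J)\le J+2J^2$. This holds because $(-\log(1-J)-J)/J^2$ is increasing and is less than 2 at $J=0.9$.

In the next two lemmas the $g_i$ are regular, and a finite list of triples $(\theta_a,\sigma_a,i(a))$ is fixed. Let $u_a$ denote the map $u_{g_{i(a)}}$ for the parameters $(\theta_a,\sigma_a)$, and let $R_a,S_a,Q_a$ be the corresponding quantities. Put

$$x_a(z)=\theta_a+\sigma_au_a(z),\qquad B_a=R_a+4S_a+4L_{i(a)}.$$

Each $x_a$ is a smooth bi-Lipschitz diffeomorphism of $\mathbf R^n$.

For a probability vector $\mu=(\mu_a)$, let $\nu_\mu$ be the mixture, with weights $\mu_a$, of the distributions of the $x_a(\zeta)$. It has a smooth positive density and a finite second moment. By Brenier's theorem, the optimal coupling of $\nu_\mu$ and $\gamma$ for the quadratic cost is unique and is given by the gradient of a convex function $f_\mu$ [23, Chapter 9]. Both densities are smooth and positive on all of $\mathbf R^n$, so $\nabla f_\mu$ is a smooth diffeomorphism. This is Caffarelli's regularity theorem in the form given for unbounded domains in [24].

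**Lemma 4.** *Put $v_a(z)=z-\nabla f_\mu(x_a(z))$. Then*

$$\sum_{a:\,\mu_a>0}\mu_a\,\mathbf E\|v_a(\zeta)\|^2\le\sum_a\mu_aB_a.$$

PROOF. Write $f=f_\mu$, and let $\varphi$ be the density of $\gamma$. The density of $\nu_\mu$ equals $\varphi(\nabla f)\det\nabla^2f$. In particular, $\nabla^2f$ is positive definite. For each $i$ put

$$G_i=\tfrac12(\nabla f+\nabla g_i),\qquad\Lambda_i=\frac{\varphi(G_i)\det\nabla G_i}{\varphi(\nabla f)\det\nabla^2f}.$$

The map $G_i$ is the gradient of a strictly convex function, so it is injective. A change of variables gives $\int\Lambda_i\,d\nu_\mu\le1$.

Now let $a$ be random with distribution $\mu$, independent of $\zeta$. Write

$$x=x_a(\zeta),\quad u=u_a(\zeta),\quad v=v_a(\zeta),\quad p=\nabla f(x)=\zeta-v,\quad q=\nabla g_{i(a)}(x)=\zeta-u.$$

Then $x$ has distribution $\nu_\mu$ and $p$ has distribution $\gamma$. We have

$$\mathbf E\,e^{-L_{i(a)}}\Lambda_{i(a)}(x)\le\sum_ie^{-L_i}\,\mathbf E\Lambda_i(x)\le1,$$

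so Jensen's inequality gives

$$\mathbf E\log\Lambda_{i(a)}(x)\le\mathbf EL_{i(a)}.\tag{8}$$

To bound the left side from below, put $H=\sigma_a\nabla^2f(x)$ and $A=\sigma_a\nabla^2g_{i(a)}(x)$. By (1), the Jacobian of $u_a$ at $\zeta$ is $J=(I+A)^{-1}$. Lemma 3 and convexity of the squared norm give

$$\begin{aligned}\log\Lambda_{i(a)}(x)&=\log\det\frac{I+H^{-1}A}2+\frac12\|p\|^2-\frac12\Big\|\frac{p+q}2\Big\|^2\\&\ge\frac12\left(n-\operatorname{tr}J-\operatorname{tr}HJ\right)-\operatorname{tr}J^2+\frac14\left(\|p\|^2-\|q\|^2\right).\end{aligned}\tag{9}$$

For fixed $a$ with $\mu_a>0$, the vector field $z\mapsto\nabla f(x_a(z))$ is smooth and belongs to $L^2(\gamma)$. Its divergence is $\operatorname{tr}HJ\ge0$. Gaussian integration by parts therefore applies: insert cutoffs increasing to 1 with gradients tending uniformly to zero, and use monotone convergence for the divergence. Since $\mathbf E\|p\|^2=\mathbf E\|\zeta\|^2=n$, we obtain

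$$\mathbf E\operatorname{tr}HJ=\mathbf E\langle\zeta,p\rangle=n-\tfrac12\mathbf E\|v\|^2.$$

Also,

$$\mathbf E\|q\|^2=n-2\,\mathbf E\operatorname{tr}J+\mathbf E\|u\|^2.$$

When these are substituted in the expectation of (9), the terms in $\operatorname{tr}J$ cancel, leaving

$$\mathbf E\log\Lambda_{i(a)}(x)\ge\tfrac14\mathbf E\|v\|^2-\tfrac14\mathbf E\|u\|^2-\mathbf E\operatorname{tr}J^2.$$

Comparison with (8) proves the lemma.

**Lemma 5.** *There is a penalty $f$ such that, for every $a$ in the list,*

$$R_f(\theta_a,\sigma_a)\le R_a+B_a,\qquad Q_{2f}(\theta_a,\sigma_a)\le Q_a+4B_a.$$

PROOF. Put

$$e_a(\mu)=\max\left\{R_{f_\mu}(\theta_a,\sigma_a)-R_a,\ \tfrac14\left(Q_{2f_\mu}(\theta_a,\sigma_a)-Q_a\right)\right\}-B_a.$$

Lemma 2 gives $e_a(\mu)\le\mathbf E\|v_a(\zeta)\|^2-B_a$. Hence, by Lemma 4,

$$\sum_a\mu_ae_a(\mu)\le0\qquad\text{for every }\mu.\tag{10}$$

The functions $e_a$ are continuous on the closed simplex. Indeed, if $\mu^m\to\mu$, the optimal couplings of $\nu_{\mu^m}$ and $\gamma$ converge weakly to that of $\nu_\mu$ and $\gamma$, by uniqueness and the stability theorem [23, Theorem 5.20]. The support of the limiting coupling is the whole graph of $\nabla f_\mu$. So each point of this graph is a limit of points of the graphs of $\nabla f_{\mu^m}$, and Lemma 1(a) applies.

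Write $e_a^+=\max(e_a,0)$ and $e=\sum_ae_a^+$. By Brouwer's theorem, the map

$$\mu\mapsto\left(\frac{\mu_a+e_a^+(\mu)}{1+e(\mu)}\right)_a$$

has a fixed point. There $e_a^+=e\mu_a$ for all $a$. If $e>0$, then $e_a>0$ whenever $\mu_a>0$, contrary to (10). So all $e_a\le0$, and we take $f=f_\mu$.

PROOF OF THEOREM 1. Enumerate the triples $(\theta,\sigma,i)$ with rational $\theta$ and $\sigma$. By Lemma 1(a),(c), the $g_i$ can be replaced by regular penalties in such a way that $R$ and $K$ change by less than $1/m$ at the first $m$ triples. Since $S\le K$,

$$R_a+B_a\le2Q_a+4L_{i(a)},\qquad Q_a+4B_a\le9Q_a+16L_{i(a)}.$$

Thus Lemma 5 gives a penalty $f_m$ satisfying (a) and (b) at those triples, with errors at most $27/m$. By Lemma 1(b), a subsequence converges to a penalty $f$. By Lemma 1(a), the inequalities hold for $f$ at all the enumerated triples, and then by continuity at all triples.

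PROOF OF THEOREM 2. We smooth each competitor so that its risk controls its stability. Fix $i$, write $g=g_i$ and $\sigma=\sigma_i$, and put

$$F(y)=\mathbf E\,P_{\sqrt2\sigma g}(y+\sigma\zeta'),$$

where $\zeta'$ has distribution $\gamma$ and is independent of $\zeta$. This is a smooth gradient map with $0\le\nabla F\le I$, so $F=P_{\sigma\bar g}$ for a penalty $\bar g$. The Hermite coefficients of orders zero and one of $z\mapsto P_{\sqrt2\sigma g}(y+\sigma z)-\theta$ are $F(y)-\theta$ and $\sigma\nabla F(y)$. By Bessel's inequality,

$$\|F(y)-\theta\|^2+\sigma^2\operatorname{tr}(\nabla F(y))^2\le\mathbf E\|P_{\sqrt2\sigma g}(y+\sigma\zeta')-\theta\|^2.$$

Take $y=\theta+\sigma\zeta$, average, and use Lemma 1(d):

$$R_{\bar g}(\theta,\sigma)+S_{\bar g}(\theta,\sigma)\le2R_g(\theta,\sqrt2\sigma)\le2R_g(\theta,\sigma).$$

Hence $2R_{\bar g}+4S_{\bar g}\le8R_g$ at $(\theta,\sigma)$. Formula (5) gives regular penalties whose $R$ and $S$ at this noise level tend to those of $\bar g$ as $\varepsilon\to0$.

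Enumerate the triples $(\theta,\sigma_i,i)$ with rational $\theta$, and apply the first inequality of Lemma 5 to the first $m$ of them, using these regular penalties. For small enough $\varepsilon$ we obtain $f_m$ with $R_{f_m}\le8R_{g_i}+4L_i+1/m$ at those triples. Pass to the limit by Lemma 1(a),(b), as before.

PROOF OF THEOREM 3. Suppose $\partial g_i(\theta)$ is nonempty. Apply (7) to $g_i$ with $u=0$, taking for $z-v$ the point of $\partial g_i(\theta)$ nearest to $z$. This gives $Q_{2g_i}(\theta,\sigma)\le4D_{g_i}(\theta)$ for every $\sigma$. Theorem 1(a), applied to the family $2g_i$, now gives a penalty with $R_f(\theta,\sigma)\le8D_{g_i}(\theta)+4L_i$. Let $\sigma\downarrow0$ and use Lemma 1(d).

PROOF OF THEOREM 4. Let $c_1,\dots,c_M$ be the centres of the balls. Let $g_i$ be the supremum of all affine functions on $\mathbf R^n$ that lie below $\sqrt n\,(g-\langle c_i,\cdot\rangle)$ on $\Theta$. Take $x\in\Theta$ and a vector $w\perp T_x$ with $\|w\|\le\sqrt n$. By (4), the function

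$$y\mapsto\sqrt n\left(g(x)-\langle c_i,x\rangle\right)+\left\langle\sqrt n\,(b(x)-c_i)+w,\;y-x\right\rangle$$

is one of these affine functions, and it attains the bound at $x$. So $g_i$ is a penalty, and

$$\sqrt n\,(b(x)-c_i)+w\in\partial g_i(x).$$

Choose $i$ with $\sqrt n\,\|b(x)-c_i\|\le1$. The mean squared distance from $\zeta$ to the set of admissible $w$ is at most $k+\mathbf E(\|\zeta\|-\sqrt n)_+^2\le k+1$, since $\|\zeta\|$ has mean at most $\sqrt n$ and variance at most 1. Therefore $D_{g_i}(x)\le2+2(k+1)$. Apply Theorem 3 with $L_i=\log M$.

We now prove Remark 1. As $t\to\infty$, the functions $f_t(x)=(f(tx)-f(0))/t$ increase to a sublinear function $f_\infty$. For $x\in\Theta$, the mean of the projection of $\zeta$ on $\partial f(tx)$ is a subgradient of norm at most $\sqrt D$. Hence $f_\infty(x)\le\sqrt D\|x\|$ on $\Theta$, and $f_\infty$ is finite everywhere by subadditivity. The convergence is then locally uniform, so the corresponding maps $P$ converge. Since $D_{f_t}(\theta)=D_f(t\theta)$, Lemma 1(a),(d) gives $D_{f_\infty}\le D$ on $\Theta$.

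The function $h(x)=\frac12(f_\infty(x)+f_\infty(-x))+\|x\|$ is a norm. Let $p\in\partial f_\infty(\theta)$ be nearest to $z$, and let $p'\in\partial f_\infty(-\theta)$ be nearest to $-z$. Then $(p-p')/2$ lies within distance 1 of $\partial h(\theta)$. The triangle inequality in $L^2(\gamma)$ gives $\sqrt{D_h(\theta)}\le\sqrt D+1$.

It remains to justify Example 3.

**Lemma 6.** *For the set $\Theta$ of Example 3, the hypotheses of Theorem 4 hold with $k=r^d+dNr$ and $\log M\le Ckd\log N$.*

PROOF. Write $X_l,Y_l$ for the $l$-th unfoldings of the tensors $x,y$. Let $U_l$ and $V_l$ be the column and row spaces of $X_l$. Then $V_l\subset\bigotimes_{j\ne l}U_j$. Let $\Pi_l$ be the projection on $U_l^\perp$, acting on the $l$-th factor. Let $E_l$ be obtained from $X_l$ by replacing its nonzero singular values by 1. Regarding the $E_l$ as tensors, put

$$g(y)=\sqrt2\sum_l\|Y_l\|_*,\qquad b(x)=\sqrt2\sum_lE_l,\qquad T_x=\bigotimes_lU_l+\sum_lU_l^\perp\otimes V_l.$$

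Then $x\in T_x$ and $\dim T_x\le k$. The left side of (4) equals $\sqrt2\sum_l\beta_l$, where $\beta_l=\|Y_l\|_*-\langle E_l,Y_l\rangle\ge0$. We need three estimates.

First, the component of $Y_l$ in $U_l^\perp\otimes V_l^\perp$ has Euclidean norm at most $\beta_l$. Indeed, for any $W$ of Euclidean norm 1 in this subspace, $\|E_l+W\|_{\rm op}\le1$, and so $\langle E_l+W,Y_l\rangle\le\|Y_l\|_*$.

Second, put $t_l=\operatorname{tr}\Pi_l(Y_lY_l^T)^{1/2}$. If $s_m$ and $e_m$ are the singular values and left singular vectors of $Y_l$, then

$$\langle E_l,Y_l\rangle\le\sum_ms_m\left(1-\|\Pi_le_m\|^2\right)^{1/2}\le\|Y_l\|_*-\tfrac12t_l.$$

Thus $t_l\le2\beta_l$.

Third, $\|\Pi_l\Pi_jy\|^2\le t_lt_j$ for $l\ne j$. To see this, contract $y$ with unit vectors $e,e'$ in the factors $l,j$. The result has norm $e^TZe'$, where the matrix $Z$ is the contraction of $y$ with a suitable unit tensor in the remaining factors. We have $ZZ^T\le Y_lY_l^T$ and $Z^TZ\le Y_jY_j^T$. The Cauchy–Schwarz inequality in the singular value decomposition of $Z$, followed by operator monotonicity of the square root, gives

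$$(e^TZe')^2\le\langle e,(Y_lY_l^T)^{1/2}e\rangle\,\langle e',(Y_jY_j^T)^{1/2}e'\rangle.$$

Summing over orthonormal bases of $U_l^\perp$ and $U_j^\perp$ proves the estimate.

Now decompose $y$ orthogonally according to the set of factors in which it lies in $U_l^\perp$ rather than $U_l$. The component for the empty set belongs to $T_x$. The component for $\{l\}$ is within $\beta_l$ of $U_l^\perp\otimes V_l$, by the first estimate. The remaining components have total squared norm at most $\sum_{l<j}t_lt_j$. Therefore

$$\operatorname{dist}^2(y-x,T_x)\le\sum_l\beta_l^2+4\sum_{l<j}\beta_l\beta_j\le2\Big(\sum_l\beta_l\Big)^2,$$

which is (4).

Finally, $b(x)$ belongs to $\bigotimes_lU_l$ and has norm at most $d\sqrt{2r}$. It is therefore the image of an $r\times\dots\times r$ tensor of at most that norm under a tensor product of $d$ matrices of size $N\times r$ and operator norm at most 1. Approximate these $d+1$ objects by points of nets of relative precision $\eta\le1$ in their respective balls. This uses at most $(3/\eta)^k$ combinations and gives an error at most $(d+1)\eta d\sqrt{2r}$. Choosing $\eta$ so that the error equals $n^{-1/2}=N^{-d/2}$ gives $\log M\le Ckd\log N$.
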